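# The Limits of Adaptivity in Noisy Threshold Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold group testing, a learner looks for $k$ defective items among $n$ by querying pools. When the threshold is noisy, a pool with $\ell$ defectives answers positively with probability $f(\ell)$, where $f$ is nondecreasing. This is the problem of learning a sparse threshold function from noisy membership queries. The strongest known lower bounds for general $f$ rely on concentration of the number of defectives in a pool. Concentration can fail when pools depend on earlier answers, so the value of adaptivity has remained open.

We determine the adaptive query complexity for every nondecreasing $f$. For $k\le n^\theta$ with $\theta<1$, it is of order $k\log n/\omega(f)$, where $\omega(f)$ is an explicit modulus of continuity and the constants depend only on $\theta$. Independent random pools attain this order, so adaptivity saves at most a constant factor, uniformly in $f$. The lower bound compares what a query reveals about the whole defective set with what it reveals about one randomly tagged defective.

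We also obtain two exact leading constants. For a fixed threshold $u\ge2$ with output noise, we give an optimal procedure, PACE, whose search queries also certify earlier discoveries. For queries that report the outcomes of all thresholds at once, we prove that adaptive procedures need twice the counting bound. In particular, adaptive coin weighing takes $(2+o(1))n/\log_2 n$ weighings.

## 1 Introduction

Group testing identifies a small set of relevant items by querying many items together (Aldridge et al., 2019). In its classical form, a query reports whether the pool contains any relevant item, and the task is to learn a monotone disjunction from membership queries (Angluin, 1988). Many measurements respond only when enough relevant items are present, and the number required varies from one measurement to the next. The probability of a positive answer is then a nondecreasing function of the count.

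Why might adaptivity matter more in this setting? If a pool is fixed in advance, its count fluctuates by at most about the square root of its mean. The query therefore explores a narrow part of the response curve, where the response may be almost constant. Earlier answers make the items dependent under the posterior. An adaptive learner could try to assemble pools whose counts are either very small or very large, and thereby use the whole curve. The potential saving is polynomial in $k$. Three settings illustrate the question.

**Sparse threshold functions.** A $u$-of-$k$ function is positive when at least $u$ of $k$ unknown variables are on (Littlestone, 1988). Noise added before the threshold, after it, or both, produces a monotone response.

**Pooled assays.** An assay may miss each defective sample independently, or be unreliable between a lower and an upper detection limit (Chan et al., 2013; Arpino et al., 2021).

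**Coin weighing.** A spring scale reports the count itself, which amounts to answering every threshold query on the pool at once (Erdős and Rényi, 1963).

### 1.1 Threshold tests with fixed pools

Damaschke (2006) introduced threshold group testing, and Chan et al. (2013) studied stochastic answers between two thresholds. Cheng et al. (2023) allowed an arbitrary monotone response. They proved upper and lower bounds for nonadaptive designs that agree for many responses. Recent work treats sharp constants and efficient decoding for noiseless nonadaptive threshold tests (van der Hofstad et al., 2026; Coja-Oghlan et al., 2026). For the noisy disjunction, Chen and Scarlett (2024) found the exact thresholds of two standard random designs.

### 1.2 Adaptive queries and feedback

Most adaptive results concern the disjunction. Baldassini et al. (2013) proved the channel-capacity lower bound. Scarlett (2019a) added a lower bound based on deleting one defective. Efficient algorithms are due to Scarlett (2019b) and Teo and Scarlett (2022), and Hintze et al. (2024) settled the case $k=\Theta(n)$. For general observation models, Aksoylar and Saligrama (2014) gave Fano-type bounds whose information terms depend on the adaptive design. Arias-Castro et al. (2013) showed that adaptivity has limited value for norm-constrained linear measurements.

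Our lower bound is closest to the dependence-balance method of Hekstra and Willems (1989). That method says that communicating parties cannot use more dependence than the channel has created. Kramer and Gastpar (2006) and Sula et al. (2020) used it to limit the benefit of feedback in Gaussian multiple-access channels. Their analyses exploit the linear Gaussian structure, which a general threshold response lacks. We therefore ask:

> *How many adaptive queries are needed to learn a sparse threshold function under an arbitrary monotone response, and how much can they save over queries fixed in advance?*

### 1.3 Our contributions

1. **Query complexity for every monotone response.** We prove an adaptive lower bound and a nonadaptive upper bound in terms of one explicit quantity. They match up to constants for exact recovery when $k\le n^\theta$, and for approximate recovery when $k\le n/2$.

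2. **An inequality for a single query.** We show that a query can be much more informative than a random pool only if it reveals disproportionately much about a tagged defective. The inequality holds for every posterior.

3. **PACE and the exact constant for a fixed threshold.** We determine the leading constant for every fixed $u\ge2$ under binary output noise.

4. **The exact constant for count queries.** We raise the adaptive counting bound by a factor of two, matching known algorithms. To our knowledge, this factor was previously known to be necessary only for nonadaptive queries.

### 1.4 Organization

Section 2 defines the model. Section 3 states the results, and Section 4 lists what remains open. The longer proofs appear in Appendices A–C.

### 1.5 Notation

We write $[n]=\{1,\dots,n\}$ and use natural logarithms unless a base is shown. Entropy and mutual information are $H$ and $I$, and $\mathrm{kl}(p,q)$ is the divergence of $\mathrm{Bern}(p)$ from $\mathrm{Bern}(q)$. The symbol $\asymp$ hides universal constants, and $\asymp_\theta$ hides constants depending only on $\theta$. For $0\le x<y\le1$, define

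$$\mathsf d(x,y):=\frac{(y-x)^2}{y(1-x)}=\Big(1-\frac xy\Big)\Big(1-\frac{1-y}{1-x}\Big),$$

and set $\mathsf d(x,x):=0$. This quantity is comparable to the squared Hellinger distance between Bernoulli laws. It is at most $y-x$, and it does not increase when the interval $[x,y]$ shrinks.

## 2 Noisy threshold model

Let $1\le k\le n/2$, and let $S\subseteq[n]$ be an unknown set of $k$ defectives. The learner knows $n$, $k$ and a nonconstant nondecreasing *response* $f:\{0,\dots,k\}\to[0,1]$.

Let $\mathscr F_t$ be generated by the learner's random seed and its first $t$ answers. At step $t$, the learner chooses an $\mathscr F_{t-1}$-measurable pool $G_t\subseteq[n]$ and observes

$$Y_t\mid S,\mathscr F_{t-1}\sim\mathrm{Bern}(f(N_t)),\qquad N_t:=|G_t\cap S|.$$

It finally reports a set $\widehat S$. A procedure has *budget* $T$ if it never makes more than $T$ queries. By adding dummy queries, we may assume that it makes exactly $T$. It is *nonadaptive* if its pools depend only on the seed.

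**Definition 1 (Query complexity).** The error of a procedure is $\max_S\mathbb P_S(\widehat S\ne S)$. Let $T_{\rm ad}(f)$ and $T_{\rm na}(f)$ be the smallest budgets of adaptive and nonadaptive procedures with error at most $1/10$.

Our bounds depend on the response through

$$\omega(f):=\max_{0\le a<b\le k}\ \frac{\mathsf d\big(f(a),f(b)\big)}{1+k\,\mathsf d(a/k,b/k)}\in(0,1]. \tag{1}$$

**Remark.** For $b\le k/2$, the denominator in (1) is of order $1+(b-a)^2/b$. Thus $\omega(f)$ measures the largest change in the answer law over one standard deviation of the count in a random pool.

## 3 Theoretical results

We begin with the general characterization (Section 3.1) and the two inequalities behind its lower bound (Section 3.2). We then turn to exact constants for one threshold (Section 3.3) and for all thresholds at once (Section 3.4).

### 3.1 The query complexity of a monotone response

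**Theorem 1 (Query complexity).** There are universal constants $c,C>0$ such that, for all $1\le k\le n/2$ and every nonconstant nondecreasing $f$,

$$c\,\frac{k\log(n/k)}{\omega(f)}\ \le\ T_{\rm ad}(f)\ \le\ T_{\rm na}(f)\ \le\ C\,\frac{k\log n}{\omega(f)}.$$

If the goal is instead $\max_S\mathbb E_S|\widehat S\triangle S|\le k/20$, then the optimal adaptive and nonadaptive budgets are both $\asymp k\log(n/k)/\omega(f)$.

*Proof.* See Appendix A. ∎

The response may depend on $n$ and $k$, may jump, and may take the values $0$ and $1$. For $k\le n^\theta$, the theorem gives $T_{\rm na}(f)/T_{\rm ad}(f)=O(1/(1-\theta))$. The upper bound uses independent examples from a product distribution. Membership queries therefore improve on well-chosen random examples by at most a constant factor.

We evaluate the bound for two standard responses, assuming $k\le n^\theta$ with $\theta<1$.

**Corollary 2 (Linear gap).** Let $0\le l<u\le k/2$ be integers. Suppose that $f$ is $0$ up to $l$, is $1$ from $u$ on, and is linear in between. Then

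$$T_{\rm ad}(f)\asymp_\theta\Big(1+\frac{u-l}{\sqrt u}\Big)k\log n .$$

*Proof.* Put $g=u-l$. Clipping $a$ and $b$ to $[l,u]$ preserves the numerator in (1) and does not increase the denominator. For such a pair with $j=b-a$, the ratio is at most $(j/g)/(1+j^2/u)\le\min\{1,\sqrt u/g\}$. Conversely, take $b=u$ and $j=\min\{g,\lceil\sqrt u\rceil\}$. The numerator is then $j/g$ and the denominator is at most $9$. ∎

For this response, the capacity bound gives only order $k\log n$, which can be too small by a factor of order $\sqrt k$. The divergence caused by deleting one defective is infinite at the foot of the ramp, so the usual deletion argument gives nothing.

**Corollary 3 (Dilution).** If $f(\ell)=1-(1-\eta)^\ell$ with $\eta\in(0,1)$, then $T_{\rm ad}(f)\asymp_\theta\eta^{-1}k\log n$.

*Proof.* The pair $(0,1)$ gives $\omega(f)\ge\eta/2$. Concavity gives $f(a)/f(b)\ge a/b$. Hence $\mathsf d(f(a),f(b))\le\eta(b-a)^2/b\le\eta k\,\mathsf d(a/k,b/k)$, and $\omega(f)\le\eta$. ∎

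### 3.2 Information about a tagged defective

Draw $S$ uniformly. Then draw $V$ uniformly from $S$ using fresh randomness, and put $Z_t:=\mathbf 1\{V\in G_t\}$. The next lemma is a form of dependence balance for a random subset. It holds whenever the law of an answer depends only on the count.

**Lemma 4 (Two information budgets).** Every adaptive procedure satisfies

$$\sum_{t=1}^T I(N_t;Y_t\mid\mathscr F_{t-1})=I(S;\mathscr F_T),\qquad \sum_{t=1}^T I(Z_t;Y_t\mid\mathscr F_{t-1})\le\log\frac nk .$$

Moreover, given $\mathscr F_{t-1}$ and $N_t$, the variable $Z_t$ is $\mathrm{Bern}(N_t/k)$ and independent of $Y_t$.

*Proof.* The seed is independent of $(S,V)$. Given $\mathscr F_{t-1}$, the answer $Y_t$ depends on $S$ only through $N_t$, so the chain rule gives the identity.

Since $Z_t$ is determined by $V$ and $\mathscr F_{t-1}$, the second sum is at most $I(V;\mathscr F_T)$. Data processing bounds this by $I(V;S)=\log n-\log k$. The last claim holds because $V$ is uniform on $S$ given $(S,\mathscr F_T)$. ∎

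Recovery requires the first sum to be of order $k\log(n/k)$. On average, then, $kI(Z_t;Y_t\mid\mathscr F_{t-1})$ cannot greatly exceed the information that a query gives about $S$. The main technical step shows that queries with this property yield only $O(\omega(f))$ nats.

**Lemma 5 (Single-query inequality).** Let $N$ have any law on $\{0,\dots,k\}$. Given $N$, let $Y\sim\mathrm{Bern}(f(N))$ and $Z\sim\mathrm{Bern}(N/k)$ be independent. Then

$$I(N;Y)\le16\,\omega(f)+20\sqrt{\omega(f)\,k\,I(Z;Y)} .$$

*Proof.* See Appendix A.1. ∎

### 3.3 PACE: Pad And Certify Earlier candidates

Fix an integer $u\ge2$ and constants $0<p_0<p_1<1$. Let $f(\ell)=p_0$ for $\ell<u$ and $f(\ell)=p_1$ for $\ell\ge u$. Write

$$P_x=\mathrm{Bern}(p_x),\qquad \lambda(y)=\log\frac{P_1(y)}{P_0(y)},\qquad D=\mathrm{kl}(p_1,p_0).$$

Let $J(q)$ be the mutual information of the channel $x\mapsto P_x$ under a $\mathrm{Bern}(q)$ input, and define

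$$c_u(\theta):=\min_{0<q<1}\max\Big\{\frac{1-\theta}{J(q)},\ \frac1{uqD}\Big\}.$$

The first term is the cost of locating the defectives. The second is the cost of certifying all of them, given that one pool can supply evidence for $u$ defectives.

PACE follows Scarlett (2019b) in isolating defectives in bins, locating them with a channel code, and repairing the few mistakes. It also uses the standard device of padding a pool with $u-1$ defectives (cf. Damaschke, 2006). Its pads, however, consist of candidates that are *not yet certified*. Each search query therefore also tests its pad, and this evidence is evaluated in reverse order.

A *reliable query* repeats a pool $O(\log n)$ times and decides whether it contains at least $u$ defectives. By Hoeffding's inequality, its error can be made at most $n^{-2}$.

**Algorithm 1 (PACE).** The parameters are $q,\varepsilon\in(0,1)$, $\gamma>0$, and integers $m,M$.

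1. **Start.** Set $K=\varnothing$. Repeat $u-1$ times: by binary search with reliable queries, find the least $j$ such that $K\cup[j]$ contains at least $u$ defectives, and add $j$ to $K$. From now on, an *OR query* on a set $G$ disjoint from $K$ means a query on $K\cup G$.

2. **Screen.** Assign the other items independently and uniformly to $\lceil k/\varepsilon\rceil$ bins. Use a constant number of OR queries per bin to decide, with error at most $\varepsilon^2$, whether it contains a defective. Keep the nonempty bins declared positive. Arrange them in $M$ cyclic rows of equal length, discarding fewer than $M$ bins.

3. **Search.** Process the rows in order. Bins in row $1$ use the pad $K$. For $r>1$, the *parents* of bin $(r,i)$ are $(r-1,i+1),\dots,(r-1,i+u-1)$, and its pad consists of their candidates. Give each item $j$ of the bin independent $\mathrm{Bern}(q)$ bits $x_{1,j},\dots,x_{m,j}$. For each $t\le m$, query the pad together with the items of the bin having $x_{t,j}=1$. The bin's *candidate* is an item maximizing $\prod_tP_{x_{t,j}}(Y_t)$.

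4. **Repair.** Find all defectives that are neither candidates nor in $K$, using Lemma 8 in Appendix B.

5. **Certify.** Process the rows in reverse order. Consider a candidate $j$ outside row $M$ whose bin yielded no defective in Step 4. Let $\Lambda_j$ be the sum of $\lambda(Y)$ over the following Step 3 queries:
   - those of its own bin that contain $j$;
   - those with $j$ in the pad and exactly one defective outside the pad.

   The latter can be identified because the next row is already resolved. Accept $j$ if $\Lambda_j\ge(1+\gamma)\log n$. Resolve every other candidate by a reliable OR query.

The output is the set of all items declared defective in Steps 1, 4 and 5.

**Theorem 6 (Exact constant for a fixed threshold).** Suppose that $\log k/\log n\to\theta\in(0,1)$. With suitable parameters, PACE has vanishing error and budget $(c_u(\theta)+o(1))k\log n$. Every adaptive procedure with vanishing error has budget at least $(c_u(\theta)-o(1))k\log n$.

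*Proof.* See Appendix B. ∎

Under symmetric noise, $J$ has its unique maximum at $1/2$. The capacity bound is therefore attained exactly when $\theta\le1-2J(1/2)/(uD)$.

### 3.4 Limits of adaptivity when all thresholds are reported

Suppose now that a query returns $\mathbf 1\{N_t\ge u\}$ for every $u$, so that $Y_t=N_t$. Counting the possible answers gives the lower bound $\log\binom nk/\log(k+1)$ for error-free recovery. Lemma 4 doubles it.

**Theorem 7 (Count queries).** If $Y_t=N_t$, every adaptive procedure with error at most $\delta\le1/10$ has budget

$$T\ \ge\ \frac{2\big[(1-\delta)\log\binom nk-\log2\big]}{\log\big(24\,k\log(k+1)\big)} .$$

*Proof.* See Appendix C. ∎

For $k=n^{\theta+o(1)}$ with $\theta\in(0,1)$, the adaptive algorithm of Bshouty (2009) recovers every $k$-set with $(2+o(1))k\log(n/k)/\log k$ count queries. Theorem 7 shows that its leading constant is optimal.

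Lindström (1965) and Cantor and Mills (1966) recover an arbitrary subset of $[n]$ with $(2+o(1))n/\log_2n$ nonadaptive count queries. Taking $k=\lfloor n/2\rfloor$ in Theorem 7 shows that adaptivity cannot improve this constant. This extends the nonadaptive lower bound of Erdős and Rényi (1963).

## 4 Conclusion

For polynomially sparse targets, one modulus of the response determines the query complexity of noisy threshold group testing, with or without adaptivity. We also found the leading constant for a fixed noisy threshold and for count queries.

Two questions remain. We do not determine the leading constant for a general response. Also, for exact recovery with $k=n^{1-o(1)}$, the bounds in Theorem 1 differ by the factor $\log n/\log(n/k)$.

## Appendix A. Proof of Theorem 1

Write $\omega=\omega(f)$ and $B=k\log(n/k)$. For $0\le x\le y\le1$,

$$\frac{\mathsf d(x,y)}8\le\max\Big\{(\sqrt y-\sqrt x)^2,\ (\sqrt{1-x}-\sqrt{1-y})^2\Big\}\le\mathsf d(x,y). \tag{2}$$

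Indeed, for $x<y$, the two squares lie between $1/4$ and $1$ times $(y-x)^2/y$ and $(y-x)^2/(1-x)$, respectively, and $\max\{y,1-x\}\in[1/2,1]$. Consequently, for $F\in\{f,1-f\}$ and $a<b$,

$$\big(\sqrt{F(b)}-\sqrt{F(a)}\big)^2\le\omega\,\big(1+k\,\mathsf d(a/k,b/k)\big). \tag{3}$$

Let $v(x)=x(1-x/k)$, which is $1$-Lipschitz on $[0,k]$. For $a<x<b$,

$$k\,\mathsf d(a/k,b/k)=\frac{(b-a)^2}{b(1-a/k)}\le\min\Big\{b-a,\ \frac{(b-a)^2}{v(x)}\Big\}. \tag{4}$$

### A.1 Proof of Lemma 5

Fix $y\in\{0,1\}$ with $w_y:=\mathbb P(Y=y)>0$. Define

$$h(\ell):=\frac{\mathbb P(Y=y\mid N=\ell)}{w_y},\qquad L:=\frac{\omega}{w_y}.$$

Inside expectations we write $h$ for $h(N)$. The function $h$ is monotone, satisfies $\mathbb Eh=1$, and is the density of the law of $N$ given $Y=y$ with respect to its unconditional law. Put

$$\mu:=\mathbb EN,\qquad \mu_y:=\mathbb E[Nh],\qquad \Delta:=|\mu_y-\mu|,\qquad \kappa_y:=k\,\mathrm{kl}(\mu_y/k,\mu/k).$$

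We will bound $\mathbb E[h\log h]$ in terms of $L$ and $\kappa_y$.

**The crossing point.** Choose $a_0\in\{0,\dots,k-1\}$ such that $1$ lies weakly between $h(a_0)$ and $h(a_0+1)$. Put $x_0=a_0+1/2$ and $R=|N-x_0|\ge1/2$. By monotonicity, $(N-x_0)(h-1)$ has constant sign. Therefore

$$\Delta=\big|\mathbb E[(N-x_0)(h-1)]\big|=\mathbb E\big[R\,|h-1|\big].$$

Apply (3) and (4) to the pair $(a_0,N)$ if $N>x_0$, and to $(N,a_0+1)$ otherwise. In both cases, the two points are at distance $R+1/2\le2R$, and $1$ lies between their $h$-values. Hence

$$(\sqrt h-1)^2\le L(1+\Xi),\qquad \Xi:=\min\Big\{2R,\ \frac{4R^2}{v(x_0)}\Big\}. \tag{5}$$

**Counts near the crossing point.** For $z\ge0$,

$$z\log z-z+1\le2(\sqrt z-1)^2(\sqrt z+1)=2|z-1|\,|\sqrt z-1|.$$

For $z\ge1$, this follows from $\log z\le\sqrt z-1/\sqrt z$. For $z\le1$, it follows from $z\log z-z+1\le(z-1)^2$.

On $\{\Xi\le1\}$, inequality (5) gives $(\sqrt h-1)^2\le2L$. Also, $\mathbb E[\sqrt h+1]\le2$. Thus

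$$\mathbb E[h\log h]\le8L+2A,\qquad A:=\mathbb E\big[|h-1|\,|\sqrt h-1|\,\mathbf 1\{\Xi>1\}\big]. \tag{6}$$

**Counts far from the crossing point.** Let $\tau:=\frac12\mathbb E|h-1|\le1$. On $\{\Xi>1\}$, inequality (5) gives

$$(\sqrt h-1)^2\le\min\Big\{\frac{8LR^2}{v(x_0)},\ 4LR\Big\}.$$

Using the first bound directly, and the second with Cauchy–Schwarz, we obtain

$$v(x_0)A^2\le8L\Delta^2,\qquad A^2\le4L\big(\mathbb E[|h-1|\sqrt R]\big)^2\le8L\tau\Delta. \tag{7}$$

We next show that

$$\tau\,|\mu-x_0|\le\Delta. \tag{8}$$

Suppose that $\mu\ge x_0$. The functions $(\ell-x_0)_+$ and $|h(\ell)-1|\mathbf 1\{\ell>x_0\}$ are both nondecreasing. The first has mean at least $\mu-x_0$. The second has mean $\tau$, because $h-1$ has mean zero and changes sign only at $x_0$. Their product has mean at most $\Delta$, so Chebyshev's association inequality gives (8). If $\mu<x_0$, use the nonincreasing functions $(x_0-\ell)_+$ and $|h(\ell)-1|\mathbf 1\{\ell<x_0\}$ instead.

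Set $\bar v:=v(x_0)+|\mu-x_0|+\Delta>0$. By (7), (8) and $\tau\le1$,

$$\bar vA^2\le24L\Delta^2.$$

Since $v$ is $1$-Lipschitz, we have $v\le\bar v$ between $\mu$ and $\mu_y$. Therefore

$$\kappa_y=\int_\mu^{\mu_y}\frac{\mu_y-x}{v(x)}\,dx\ge\frac{\Delta^2}{2\bar v}.$$

Together these inequalities give $A^2\le48L\kappa_y$.

**Summing over the answers.** Multiplying (6) by $w_y$ yields

$$w_y\,\mathbb E[h\log h]\le8\omega+2\sqrt{48\,\omega\,w_y\kappa_y}.$$

The left sides sum to $I(N;Y)$. Since $\mathbb P(Z=1\mid Y=y)=\mu_y/k$, we also have $\sum_yw_y\kappa_y=kI(Z;Y)$. Cauchy–Schwarz over the two answers, together with $2\sqrt{96}\le20$, proves the lemma. ∎

### A.2 Adaptive lower bound

Let $S$ be uniform. We first show that either recovery goal implies

$$I(S;\mathscr F_T)\ge0.4\,B. \tag{9}$$

Let $h_2$ denote binary entropy, and note that $\log\binom nk\ge B\ge k\log2$. For exact recovery, Fano's inequality gives

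$$I(S;\mathscr F_T)\ge0.9\log\tbinom nk-h_2(0.1).$$

Since $h_2(0.1)\le0.47\log2$, this implies (9).

For approximate recovery, subadditivity over the indicators of $\widehat S\triangle S$ and concavity of $h_2$ give

$$H(S\mid\widehat S)\le n\,h_2\Big(\frac k{20n}\Big)\le\frac k{20}\log\frac{20en}k\le0.34\,B.$$

This also implies (9).

Now apply Lemma 5 to the conditional law of $N_t$ given $\mathscr F_{t-1}$. Take expectations and sum over $t$. Jensen's inequality and Lemma 4 give

$$0.4\,B\le16\,\omega T+20\sqrt{\omega TB}.$$

Thus $x=\sqrt{\omega T/B}$ satisfies $16x^2+20x\ge0.4$. This forces $x>0.019$, so $T\ge B/(3000\,\omega)$.

### A.3 Nonadaptive upper bound

We use Bernoulli pools and decode each item separately, as in Malyutov and Mateev (1980) and Cheng et al. (2023). The work lies in finding an inclusion probability that realizes $\omega$.

**A change of scale.** Let $s(p)=\sqrt k\arcsin\sqrt p$. For $x<y$,

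$$\frac k4\,\mathsf d(x,y)\le\big(s(y)-s(x)\big)^2\le\frac{\pi^2k}4\,\mathsf d(x,y). \tag{10}$$

To see this, write $x=\sin^2\alpha$ and $y=\sin^2\beta$ with $0\le\alpha<\beta\le\pi/2$. Then $y-x=\sin(\beta-\alpha)\sin(\beta+\alpha)$, and $\sin(\beta+\alpha)$ lies between $\sqrt{y(1-x)}$ and twice that value. Now use $2z/\pi\le\sin z\le z$ on $[0,\pi/2]$.

Jensen's inequality also shows that both $\mathrm{kl}(x,y)$ and $\mathrm{kl}(y,x)$ are at least $-2\log\cos(\beta-\alpha)\ge(\beta-\alpha)^2$. Hence, for $N\sim\mathrm{Bin}(k,p)$ and either sign in $\xi=\pm(s(N/k)-s(p))$, the Chernoff bound gives $\mathbb P(\xi\ge z)\le e^{-z^2}$ for $z\ge0$. Integrating this tail yields

$$\mathbb E\big[(1+4\xi^2)\mathbf 1\{\xi\ge3\}\big]\le41e^{-9}<\frac1{128}. \tag{11}$$

**Smoothing preserves the modulus.** Let $(a,b)$ attain the maximum in (1), and put

$$d_0=k\,\mathsf d(a/k,b/k),\qquad \Gamma=\sqrt{\omega(1+d_0)/8}.$$

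By (2), some $F\in\{f,1-f\}$ satisfies $|\sqrt{F(b)}-\sqrt{F(a)}|\ge\Gamma$. Define the monotone polynomial $\Phi(p)=\mathbb EF(\mathrm{Bin}(k,p))$. Choose $p_-$ and $p_+$ by

$$s(p_-)=\max\{s(a/k)-3,\,0\},\qquad s(p_+)=\min\{s(b/k)+3,\,s(1)\}.$$

Let $N\sim\mathrm{Bin}(k,p_-)$. If $p_-=0$, then $N\le a$ surely. Otherwise, $N>a$ implies $s(N/k)-s(p_-)\ge3$. In both cases, (3), (10) and (11) give

$$\mathbb E\Big(\sqrt{F(N)}-\sqrt{F(\min\{N,a\})}\Big)^2\le\frac\omega{128}\le\Big(\frac\Gamma4\Big)^2.$$

By the triangle inequality in $L^2$, the value $\sqrt{\Phi(p_-)}$ is within $\Gamma/4$ of $\sqrt{\mathbb EF(\min\{N,a\})}$. Likewise, for $N'\sim\mathrm{Bin}(k,p_+)$, the value $\sqrt{\Phi(p_+)}$ is within $\Gamma/4$ of $\sqrt{\mathbb EF(\max\{N',b\})}$. By monotonicity, these two comparison values differ by at least $\Gamma$. Thus $\sqrt\Phi$ changes by at least $\Gamma/2$ on $[p_-,p_+]$.

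It follows that there is a subinterval on which $\sqrt\Phi\ge\Gamma/4$ and over which $\sqrt\Phi$ changes by $\Gamma/4$. Its length in the variable $s$ is at most $6+\frac\pi2\sqrt{d_0}\le7\sqrt{1+d_0}$. The mean value theorem gives $p\in(0,1)$ with

$$\Phi(p)\ge\frac\omega{128},\qquad \Big|\frac{d\sqrt\Phi}{ds}\Big|\ge\frac{\sqrt\omega}{80}. \tag{12}$$

Let $\alpha_x=\mathbb EF(x+\mathrm{Bin}(k-1,p))$ for $x\in\{0,1\}$. Then $\Phi(p)=p\alpha_1+(1-p)\alpha_0$ and $\Phi'(p)=k(\alpha_1-\alpha_0)$. The second part of (12) becomes

$$\frac{k\,p(1-p)(\alpha_1-\alpha_0)^2}{\Phi(p)}\ge\frac\omega{6400}.$$

By (3), (4) and the triangle inequality in $L^2$, we have $|\sqrt{\alpha_1}-\sqrt{\alpha_0}|\le\sqrt{2\omega}$. The first part of (12) then gives

$$\sqrt{\alpha_0}+\sqrt{\alpha_1}\le2\sqrt{\Phi(p)}+\sqrt{2\omega}\le18\sqrt{\Phi(p)}.$$

Therefore, with $c_0=1/(6400\cdot324)$,

$$p(1-p)\big(\sqrt{\alpha_1}-\sqrt{\alpha_0}\big)^2\ge\frac{c_0\,\omega}k. \tag{13}$$

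**Decoding.** Put each item in each pool independently with probability $p$. For an item $i$, the pairs $(\mathbf 1\{i\in G_t\},Y_t)$ are i.i.d. Their law is a known $Q_1$ if $i\in S$, and a known $Q_0$ otherwise. Keeping only the answer that corresponds to $F$, and using (13), we get

$$\sum\big(\sqrt{Q_1}-\sqrt{Q_0}\big)^2\ge p\big(\sqrt{\alpha_1}-\sqrt{\Phi(p)}\big)^2+(1-p)\big(\sqrt{\alpha_0}-\sqrt{\Phi(p)}\big)^2\ge\frac{c_0\,\omega}k.$$

Under either hypothesis, the likelihood-ratio test errs with probability at most

$$\Big(\sum\sqrt{Q_0Q_1}\Big)^T\le\exp\Big(-\frac{c_0\,\omega T}{2k}\Big).$$

The expected number of misclassified items is at most $n$ times this. It is at most $1/10$ for a suitable $T=O(k\log n/\omega)$, and at most $k/20$ for a suitable $T=O(B/\omega)$. This proves both upper bounds. ∎

## Appendix B. Proof of Theorem 6

### B.1 Lower bound

We evaluate the capacity bound and a deletion bound (cf. Scarlett, 2019a) at the same fraction of positive pools. Draw $S$ and $V$ as in Section 3.2, and let

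$$q=\frac1T\sum_t\mathbb P(N_t\ge u).$$

Fano's inequality, Lemma 4 and concavity of $J$ give

$$(1-\theta-o(1))\,k\log n\le I(S;\mathscr F_T)=\sum_t\mathbb E\,J\big(\mathbb P(N_t\ge u\mid\mathscr F_{t-1})\big)\le TJ(q).$$

In particular, $0<q<1$ for large $n$.

Let $S^-=S\setminus\{V\}$. Given $S^-$, the item $V$ is uniform on $n-k+1$ items, and it is determined by $\widehat S$ whenever $\widehat S=S$. Fano's inequality therefore gives $I(V;\mathscr F_T\mid S^-)\ge(1-o(1))\log n$.

Let $\mathsf P_A$ be the law of the seed and the answers when the defective set is $A$. This is well defined for $|A|=k-1$ too, since every answer sequence is possible in the original model. Mutual information is at most the average divergence from any reference law, so

$$I(V;\mathscr F_T\mid S^-)\le\mathbb E\,D_{\rm KL}(\mathsf P_S\,\|\,\mathsf P_{S^-})=D\sum_t\mathbb P(N_t=u,\ V\in G_t)\le\frac{uqDT}k.$$

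The equality is the chain rule: deleting $V$ changes the answer law only if $N_t=u$ and $V\in G_t$. The two bounds on $T$ give $T\ge(c_u(\theta)-o(1))k\log n$.

### B.2 Upper bound

The repair step is a version of the decoder of Chan et al. (2011).

**Lemma 8 (Repair).** Suppose that a set contains at most $k'$ defectives, where $k'\ge1$. They can be found with $O(k'\log n)$ OR queries and error at most $1/n$. The constant depends only on $p_0$ and $p_1$.

*Proof.* Put $g=p_1-p_0$. Repeat the following $\lceil16g^{-2}\log n\rceil$ times: assign the items independently and uniformly to $2k'$ groups, and query each group. The group of a defective answers $1$ with probability $p_1$. A nondefective shares its group with a defective with probability at most $1/2$, so its group answers $1$ with probability at most $p_1-g/2$. Threshold each item's frequency of positive answers at $p_1-g/4$. Hoeffding's inequality bounds the error per item by $n^{-2}$. ∎

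Fix a minimizer $q$ in the definition of $c_u(\theta)$ and any $c>c_u(\theta)$. Choose $\gamma>0$ with

$$cJ(q)>1-\theta+\gamma,\qquad cqD>\frac{1+\gamma}u.$$

Put $m=\lceil c\log n\rceil$. Keep $M$ and $\varepsilon<1/4$ fixed for now, and run Step 4 with $k'=\lceil3u^M\sqrt\varepsilon\,k\rceil$.

With probability $1-o(1)$, all reliable queries are correct. Step 1 then finds $u-1$ distinct defectives using $O(\log^2n)$ queries. Condition on its success.

**Regular bins.** Draw all code bits in advance. Realize each Step 3 answer as $\mathbf 1\{\zeta\le f(N)\}$, using a separate uniform variable $\zeta$ for each bin and each $t\le m$.

For a bin with a single defective $i$, define its *ideal answers* by $Y_t^*=\mathbf 1\{\zeta_t\le p_{x_{t,i}}\}$. These are the actual answers whenever the pad consists of defectives. Call a defective $i\notin K$, and its bin, *regular* if all of the following hold:

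1. The item $i$ is the only defective in its bin, and the bin is kept by the screening test.
2. It has strictly the largest likelihood in its bin under the ideal answers.
3. It satisfies $\sum_tx_{t,i}\lambda(Y_t^*)\ge(1+\gamma)(\log n)/u$.

Condition 1 fails with probability at most $\varepsilon+\varepsilon^2$. Given condition 1, condition 3 fails with probability $o(1)$, because its summands are i.i.d. with mean $qD$.

For condition 2, let $\bar P=(1-q)P_0+qP_1$, and give each item $j$ of the bin the score

$$\prod_t\frac{P_{x_{t,j}}(Y^*_t)}{\bar P(Y_t^*)}.$$

By the law of large numbers, the score of $i$ exceeds $n^{1-\theta+\gamma}$ with probability $1-o(1)$. Every other score has mean one, since its bits are independent of the ideal answers. The expected number of other items in the bin is at most $n/k=n^{1-\theta+o(1)}$. Markov's inequality and a union bound show that condition 2 fails with probability $o(1)$.

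Let $W$ count the irregular defectives together with the kept bins that contain no defective. Then $\mathbb EW\le4\varepsilon k$ for large $n$. Hence, with probability at least $1-4\sqrt\varepsilon$,

$$W\le\sqrt\varepsilon\,k. \tag{14}$$

On this event, the number of kept bins is between $k-u-W$ and $k+W$, and at most $W$ of them are irregular. In particular, every row has at least $u$ bins for large $n$.

**Propagation of mistakes.** Call a bin in the array *sound* if it is regular and all its parents, if any, are sound. By induction on the rows, a sound bin has a pad of defectives, and its candidate is its unique defective.

Each bin has at most $u-1$ children, so at most $u^MW$ bins are unsound. A defective outside $K$ that is not a candidate is irregular, or is the only defective in an unsound or discarded bin. Under (14), there are at most $W+u^MW+M\le k'$ such items for large $n$. Thus Step 4 is correct with probability $1-o(1)$.

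**No false certificate.** Condition on Steps 1 and 2. Fix a nondefective $j$ whose bin contains no defective. Define $\Lambda_j$ as in Step 5 using the true set $S$, whether or not $j$ becomes a candidate.

Whether a query contributes to $\Lambda_j$ is determined, given $S$, before its answer is observed. Every contributing pool has at most $u-1$ defectives:

- A query of $j$'s own bin has defectives only in its pad.
- A contributing query with $j$ in the pad has at most $u-2$ defectives there and one elsewhere.

Each contributing answer therefore has conditional law $P_0$. It follows that $e^{\Lambda_j}$ is the final value of a nonnegative martingale with mean one. Markov's inequality and a union bound show that, with probability at least $1-n^{-\gamma}$, no such $j$ has $\Lambda_j\ge(1+\gamma)\log n$.

Suppose that this holds and that Step 4 and all reliable queries are correct. Row $M$ is then resolved correctly. If row $r+1$ is resolved correctly, the scores computed in row $r$ equal those defined using $S$. A nondefective candidate that receives a score has no defective in its bin, so it is not accepted. Backward induction gives $\widehat S=S$.

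**Number of queries.** Under (14), Steps 1 and 2 use $o(k\log n)$ queries, Step 3 uses at most $(1+\sqrt\varepsilon)km$, and Step 4 uses $O(k'\log n)$.

Consider a candidate outside row $M$ whose bin and $u-1$ child bins are all sound. Its score is the total of $u$ sums satisfying condition 3, so it is accepted without further queries. Each unsound bin excludes at most $u$ candidates from this argument, and row $M$ has at most $2k/M$ bins. Step 5 therefore makes at most $(2/M+u^{M+1}\sqrt\varepsilon)k$ reliable queries.

The total is at most

$$\Big[(1+\sqrt\varepsilon)\,c+O\big(M^{-1}+u^{M+1}\sqrt\varepsilon\big)+o(1)\Big]k\log n,$$

where the implied constant depends only on $p_0$ and $p_1$. Stop with an arbitrary output if this budget would be exceeded or the rows are too short. The error is at most $4\sqrt\varepsilon+o(1)$.

Given $\eta>0$, choose $c$ close to $c_u(\theta)$, then $M$ large, and then $\varepsilon$ small. For all large $n$, the budget is at most $(c_u(\theta)+\eta)k\log n$ and the error is at most $\eta$. Letting $\eta$ decrease to zero sufficiently slowly with $n$ completes the proof. ∎

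## Appendix C. Proof of Theorem 7

Let $S$ be uniform, and put $\sigma_t^2=\operatorname{Var}(N_t\mid\mathscr F_{t-1})$. Since $Y_t=N_t$, Pinsker's inequality gives

$$I(Z_t;Y_t\mid\mathscr F_{t-1})=\mathbb E\,\mathrm{kl}\Big(\frac{N_t}k,\frac{\mathbb E[N_t\mid\mathscr F_{t-1}]}k\Big)\ge\frac{2\,\mathbb E\sigma_t^2}{k^2}.$$

By Lemma 4, $\sum_t\mathbb E\sigma_t^2\le kB/2$, where $B=k\log(n/k)$.

Each answer takes at most $k+1$ values. The derivation of (9) used only the error guarantee, so $T\log(k+1)\ge0.4B$. Consequently,

$$\frac1T\sum_t\mathbb E\sigma_t^2\le\frac54\,k\log(k+1).$$

An integer-valued variable with variance $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+1/12)\big)$. To see this, add an independent uniform variable on $[0,1]$ and apply the Gaussian maximum-entropy bound. Using this conditionally, followed by Jensen's inequality, gives

$$I(S;\mathscr F_T)=\sum_tH(N_t\mid\mathscr F_{t-1})\le\frac T2\log\Big(2\pi e\Big(\frac54k\log(k+1)+\frac1{12}\Big)\Big)\le\frac T2\log\big(24k\log(k+1)\big).$$

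By Fano's inequality, the left side is at least $(1-\delta)\log\binom nk-\log2$. Rearranging proves the theorem. ∎
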